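# The Cost of Writing Policy Evaluation as a Lower-Level Minimization in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel optimization is often motivated by multi-agent actor-critic learning, with the critic cast as a lower-level problem that minimizes an average of expected losses. We study what this costs when the loss, its auxiliary variables, and the map that reads off the answer may all be chosen freely.

For smooth single-transition losses with a nondegenerate minimizer, exact evaluation of a $d$-state chain needs $d(d+1)/2$ parameters, and a nonconvex loss attains this number. For convex single-transition losses, a barrier remains under approximation. With $d$ Gaussian features, a large horizon $H$, and at most $d^2/(300H^4\log^2 d)$ parameters, reducing the worst-case initial excess loss by a factor $\exp(c\sqrt H/\log H)$ can still leave a 50% error in the value function. This happens on instances where the temporal-difference solution has error at most 1%, and the exponent $\sqrt H$ is optimal up to logarithmic factors.

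Finally, if $n$ agents hold different local models and use arbitrary smooth losses of them, solving the pooled evaluation equation exactly through a nondegenerate minimizer takes a consensus variable of dimension $\Theta(d\min\{n,d\})$.

## 1 Introduction

In decentralized bilevel optimization (DBO), $n$ agents on a connected graph keep local copies of an upper-level (UL) variable $x$ and a lower-level (LL) variable $w$. Once the copies agree, the problem reads

$$\min_x\ \frac1n\sum_{i=1}^n \mathbb E\,F_i(x,w^*(x);\zeta)\qquad\text{s.t.}\qquad w^*(x)=\arg\min_w\ \frac1n\sum_{i=1}^n\mathbb E\,G_i(x,w;\zeta).\tag{1}$$

Lu et al. [1] proposed a stochastic linearized augmented Lagrangian method for (1), with multi-agent actor-critic (AC) learning as the main application. There $x$ is the policy, $\zeta$ is one transition, and $w^*(x)$ is meant to give the value function. This paper asks when an LL problem of the form (1) can do that.

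**Actor-Critic as a Bilevel Problem.** The bilevel view of AC is widespread [1, 2, 3, 4]. Its appeal is that a convergence theorem for (1), such as those of [1, 5], would apply to AC as a special case.

The LL loss written in [1, eq. (211c)] is the mean-squared temporal-difference (TD) error. Its minimizer is known to be biased when transitions are random [6, 7]. Other analyses work with the TD recursion itself [4, 8], which is not a gradient iteration [9]. These facts concern particular losses and updates. They leave open whether a better loss with a few extra variables would make the reduction valid.

**The Multi-agent Setting.** Consensus methods exchange the whole LL variable between neighbors, so its dimension is the message length. Their guarantees also depend polynomially on the LL condition number and on the sensitivity of the upper level to $w$. A useful reduction must therefore keep both the dimension and these constants small.

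**Related Theoretical Works.** TD is a gradient method for reversible chains [10]. For general chains, policy evaluation is a saddle-point problem in $2d$ variables [11], or a minimization in $d$ variables if each loss evaluation uses two independent transitions from the same law [12]. Fitting the whole Bellman system by least squares is a single-transition minimization, but it uses $d^2+d$ variables.

The closest lower bounds come from elicitation complexity and convex calibration dimension [13, 14], which study how many parameters a loss needs in order to reveal a given statistic. Their level-set argument, which we use as a first step, gives only $d$ here, because the level sets of the value function have codimension $d$. Symmetry of the Hessian is known to impose further conditions [15, 16], and exponentially poor calibration is known for some surrogate losses in structured prediction [17]. To our knowledge, no superlinear lower bound was known for policy evaluation.

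Table 1: Formulations of policy evaluation with $d$ states or features. "Exact" means that the TD solution is recovered.

| Work | Type | Transitions per evaluation | Size | Exact |
|---|---|---|---|---|
| TD [18] | root finding | 1 | $d$ | ✓ |
| Gradient TD [11] | saddle point | 1 | $2d$ | ✓ |
| Kernel loss [12] | minimization | 2, independent | $d$ | ✓ |
| Mean-squared TD error [1] | minimization | 1 | $d$ | |
| Model fitting | minimization | 1 | $d^2+d$ | ✓ |
| **Theorem 1** | smooth, nondegenerate minimization | 1 | $d(d+1)/2$, optimal | ✓ |

**Main Contributions of This Work.** The critic's equation has a nonsymmetric matrix, while the Hessian of any loss is symmetric. We quantify the cost of this mismatch in three settings.

► For smooth single-transition losses with a nondegenerate minimizer, the smallest exact critic has size $d(d+1)/2$ (Theorem 1).

► Our main result concerns approximate critics. A convex single-transition loss of size at most $d^2/(300H^4\log^2d)$ must be minimized to relative accuracy $\exp(-\Omega(\sqrt H/\log H))$ before it certifies even a coarse value estimate (Theorem 2). The exponent is tight up to logarithms (Theorem 3).

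► For agents with different local models, even full knowledge of those models does not remove the cost. Smooth, nondegenerate, exact consensus minimization needs dimension $\Theta(d\min\{n,d\})$ (Theorem 4).

All proofs are in the supplement.

## 2 Lower-Level Minimization Framework

**Policy evaluation.** Fix the policy, a discount $\gamma\in(0,1)$, and the horizon $H=1/(1-\gamma)$. A sample is a transition $\zeta=(s,r,s')$ with law $p$, and $V_p$ is the value function of the chain that $p$ defines. Given features $\phi(s)\in\mathbb R^d$, put

$$A(p)=\mathbb E_p\,\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^T,\qquad b(p)=\mathbb E_p\,r\phi(s).\tag{2}$$

The TD solution is $A(p)^{-1}b(p)$. In the tabular case, with $d$ states and $\phi(s)=e_s$, it equals $V_p$.

**Critics.** A *critic* consists of three maps:

- an LL loss $G(w;\zeta)$ with $w\in\mathbb R^{k_1}$;
- a UL statistic $F(w;\zeta)\in\mathbb R^{k_2}$, possibly empty;
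- an arbitrary readout $\psi$.

These may depend on the policy, the features and $\gamma$, but not on $p$. The *size* is $k=k_1+k_2\ge1$, and the *output at $w$* is $\psi\big(w,\mathbb E_pF(w;\zeta)\big)$. We write

$$g_p(w)=\mathbb E_pG(w;\zeta),\qquad R_p(w)=g_p(w)-\min g_p,$$

and call $R_p$ the excess loss.

This model covers (1). Give all agents the same reward and let $G$ be the average of their losses. Several LL tasks, as allowed in [1], are stacked into one $w$. The statistic $F$ lets the upper level take its own expectation, as a policy-gradient estimate does.

**A well-conditioned family.** For the approximate lower bound, let $\mathcal P$ be the set of laws of $(s,s')$ on $\mathbb R^d\times\mathbb R^d$ whose two marginals are both $\mathcal N(0,I)$. The features are $\phi(s)=s$ and the reward is the known function $r(s)=s_1$. Thus sampling is on-policy and the features are whitened. Norms of functions are taken in $L^2(\mathcal N(0,I))$.

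Call $p\in\mathcal P$ *nearly realizable* if $V_p$ is within $\|V_p\|/(100\sqrt H)$ of a linear function. The TD solution then has relative error at most 1% (Section A).

We also consider $\Gamma(p)=\mathbb E[V_p(s)s_1]$. This is the policy gradient at $\theta=0$ of an actor that draws the initial state from $\mathcal N(\theta e_1,I)$.

**Agents with different models.** In the network version, agent $i$ holds its own pair $M_i=(A_i,b_i)$ and uses a loss $g_i(w;M_i)$, $w\in\mathbb R^k$. The dependence on $M_i$ may be nonlinear, so double sampling and local model-based computation are allowed. The target is

$$v(M)=\Big(\sum_iA_i\Big)^{-1}\sum_ib_i .$$

## 3 Theoretical Results

### 3.1 Assumptions

Each lower bound uses one of the following.

A1. (Nondegenerate minimizer) $G$ is $C^2$ and $F$ is $C^1$ in $w$. For $p$ in a nonempty set $\mathcal U$, the point $w(p)$ depends continuously on $p$ and is a local minimizer of $g_p$ with positive definite Hessian.

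A2. (Convexity) For every $p\in\mathcal P$, the function $g_p$ is finite, convex and differentiable, attains its minimum, and satisfies $\nabla g_p=\mathbb E_p\nabla G$. Also, $F(w;\cdot)$ is $p$-integrable.

A3. (Smooth local losses) Each $g_i$ is $C^\infty$ in $(w,M_i)$. On a nonempty open set of tuples $M$ with $\sum_iA_i$ invertible, $w(M)$ depends continuously on $M$ and is a local minimizer of $\sum_ig_i$ with positive definite Hessian.

A1 and A3 are local, so in them $w$ may also range over a smooth manifold of the stated dimension. Smooth sample losses with unbiased gradients and a strongly convex lower level, the usual setting for (1), satisfy the conditions on $G$ in A1 and A2.

### 3.2 The Size of a Critic

**Theorem 1.** *(Exact critics) Consider $d\ge2$ states and rewards in $\{0,1\}$.*

*(a) Suppose that A1 holds on an open set $\mathcal U$ of full-support laws and that the output at $w(p)$ equals $V_p$ on $\mathcal U$. Then*
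$$k\ge d(d+1)/2 .$$
*If $\mathcal U$ is only relatively open among the on-policy laws with $s$ and $s'$ uniform, then $k\ge d(d-1)/2+1$.*

*(b) For any features, there is a smooth single-transition loss on a manifold of dimension $d(d+1)/2$ whose minimizer is unique, is nondegenerate, and determines the TD solution whenever $A(p)$ is invertible.*

*Remark 1.* The loss in (b) is an orthogonal Procrustes objective [19] and is not convex. Among smooth strongly convex critics, the optimal size lies between $d(d+1)/2$ and $d^2+d$.

**Theorem 2.** *(Approximate critics) There are absolute constants $c,H_0>0$ such that the following holds. Let $H\ge H_0$ and $d\ge2$, and let a critic satisfy A2 with*
$$k\le\frac{d^2}{300H^4\log^2d}.\tag{3}$$
*Put $\Delta=\sup_{p\in\mathcal P}R_p(0)$. Then there are nearly realizable $p,p'\in\mathcal P$ and a point $w$ such that:*

*(i) both $R_p(w)$ and $R_{p'}(w)$ are at most $\Delta\exp(-c\sqrt H/\log H)$;*

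*(ii) the output at $w$ is the same for $p$ and $p'$;*

*(iii) every function $\widehat V$ satisfies $\|\widehat V-V_q\|\ge\frac12\|V_q\|$ for some $q\in\{p,p'\}$;*

*(iv) $\Gamma(p)\ge\sqrt H$ and $|\Gamma(p')|\le\Gamma(p)/50$.*

**Corollary 1.** *(Constants of a bilevel formulation) In the setting of Theorem 2, suppose that for every $p\in\mathcal P$ the function $g_p$ is $\mu$-strongly convex, $\|\nabla g_p(0)\|\le L_g$, and the output is an $L_f$-Lipschitz map from $w$ to $L^2$. If the output at the exact minimizer is within $\|V_p\|/4$ of $V_p$ for every nearly realizable $p$, then*
$$\frac{L_fL_g}{\mu}\ge\frac18\exp\Big(\frac{c\sqrt H}{2\log H}\Big).$$

*Remark 2.* Convergence bounds for (1) depend polynomially on constants of this kind. For a critic satisfying (3), they therefore cannot be used as a black box to get a guarantee polynomial in the horizon. Theorem 2 limits what the excess loss certifies. It is not a sample-complexity lower bound, and it does not affect direct analyses of TD. The result is asymptotic, and (3) allows $k\ge d$ only when $d\ge300H^4\log^2d$.

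**Theorem 3.** *(Tightness of the exponent) Let $H\ge2$ and $0<\epsilon\le1/2$. There is a quadratic single-transition loss of size $\mathcal O(d\sqrt H\log(H/\epsilon))$, with a linear readout, that has the following properties for every stationary chain with $\mathbb E\phi\phi^T=I$ and $\mathbb Er^2\le1$. The function $g_p$ is strongly convex and $R_p(0)\le1$. For an absolute constant $C$, the output at $w$ is within $\epsilon$ of the TD solution whenever*
$$R_p(w)\le\exp\big(-C\sqrt H\log^2(H/\epsilon)\big).$$

With two independent transitions from one law, $\|Av-b\|^2$ has an unbiased estimate, so Theorems 1 and 2 need the single-transition restriction. The next result shows that, for exact critics, this remedy fails when the agents' models differ.

**Theorem 4.** *(Agents with different models) Suppose that A3 holds and $\psi(w(M))=v(M)$ for some map $\psi$. Then*
$$k\ge\min\{nd/2,\ d^2/8\},$$
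*and $k\ge d(d+1)/2$ if $n\ge d(d+1)/2$. Conversely, $k=\min\{nd,\ d(d+1)/2\}$ is attainable.*

## 4 Concluding Remark

Policy evaluation is a root-finding problem of size $d$ and a saddle-point problem of size $2d$. As a single-transition convex minimization with a long horizon, it needs either a nearly quadratic number of variables, up to a polynomial factor in $H$, or accuracy exponentially small in $\sqrt H/\log H$. A DBO theory meant to contain AC should therefore allow an operator equation or a saddle point at the lower level. We do not know whether Theorem 2 extends to nonconvex losses, or whether Theorem 4 has an approximate version.

# Supplementary Material

## A Preliminaries

For a signed measure $X$, we write $\mathbb E_X$ for integration against $X$, and we extend (2) linearly. Logarithms are natural. The proofs use the following facts.

1. **Real poles.** If $Q\succ0$ and $Q'$ is symmetric, then $(Q+tQ')^{-1}$ is rational in $t$ with only real poles. To see this, diagonalize $Q^{-1/2}Q'Q^{-1/2}$.

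2. **Smooth readouts.** Let $\Theta$ and $V$ be $C^m$ maps, $1\le m\le\infty$, with $V=\psi\circ\Theta$. Near a point where $D\Theta$ has maximal rank, the constant rank theorem gives a $C^m$ map $\pi$ with $\Theta\circ\pi\circ\Theta=\Theta$. So $\psi$ can locally be replaced by the $C^m$ map $V\circ\pi$.

3. **Contraction.** The transition operator $P$ of a stationary chain has norm at most one on $L^2$. Hence, for every $f\in L^2$,
$$\|V-f\|\le H\|r+\gamma Pf-f\|,\qquad \|V\|\ge\|r\|/2.\tag{4}$$
The TD approximation $\widehat V$ is the projection of $r+\gamma P\widehat V$ onto the span of the features. If $V$ is at distance $e$ from that span, Pythagoras gives $\|\widehat V-V\|^2\le\gamma^2\|\widehat V-V\|^2+e^2$. Thus $\|\widehat V-V\|\le\sqrt H\,e$.

4. **Sion's minimax theorem.** If $\mathcal Z$ is compact and convex, and $\mathcal L(z,m)$ is convex and lower semicontinuous in $z\in\mathcal Z$ and affine in $m\in\mathbb R^k$, then $\min_z\sup_m\mathcal L=\sup_m\min_z\mathcal L$.

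5. **Bonami's inequality.** A multilinear polynomial $f$ of degree two in independent uniform signs satisfies $\|f\|_q\le(q-1)\|f\|_2$ for $q\ge2$.

## B Analysis

### B.1 Proof of Theorem 1

***First Part.*** By the implicit function theorem, $\Theta(p)=\big(w(p),\mathbb E_pF(w(p);\zeta)\big)$ is $C^1$. By Fact 2, we may fix $p_0\in\mathcal U$ and assume that $\psi$ is $C^1$ near $\Theta(p_0)$. Write $w_0=w(p_0)$ and $A=A(p_0)$.

The linear map $X\mapsto(A(X),b(X))$ on signed measures is onto. Indeed, if $N$ is the $(s,s')$-marginal of $X$, then $A(X)=\operatorname{diag}(N\mathbf 1)-\gamma N$, which is a bijection in $N$. Moreover, moving mass from $(s,0,s)$ to $(s,1,s)$ gives a direction $Y_s$ with $A(Y_s)=0$ and $b(Y_s)=e_s$. The total mass of $X$ is $H\mathbf 1^TA(X)\mathbf 1$.

Fix a linear right inverse of this map. Let $\mathcal X$ be the image under it of the pairs

$$\big(A(C-m_CI),\ \beta\big),\qquad C=-C^T,\quad\beta\in\mathbb R^d,\quad m_C=\frac{\mathbf 1^TAC\mathbf 1}{\mathbf 1^TA\mathbf 1}.$$

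Its elements have mass zero, and $\dim\mathcal X=d(d+1)/2$.

Suppose that $k<\dim\mathcal X$. Then some nonzero $X\in\mathcal X$ has $\mathbb E_X\nabla G(w_0)=0$ and $\mathbb E_XF(w_0)=0$. For small real $t$, the law $p_t=p_0+tX$ therefore has $w(p_t)=w_0$ and $\Theta(p_t)=\Theta(p_0)$, so $V_{p_t}$ is constant. If $C=0$, this forces $\beta=0$ and hence $X=0$. So $C\ne0$.

Differentiate $V=\psi\circ\Theta$ at $p_t$ in the direction $Y_s$:

$$A(p_t)^{-1}e_s=D\psi(\Theta(p_0))\begin{pmatrix}\dot w_t\\ \mathbb E_{p_t}[DF(w_0)]\,\dot w_t+\mathbb E_{Y_s}F(w_0)\end{pmatrix},$$

where

$$\dot w_t=-\big(\nabla^2g_{p_0}(w_0)+t\,\mathbb E_X\nabla^2G(w_0)\big)^{-1}\mathbb E_{Y_s}\nabla G(w_0).$$

Both sides are rational in $t$ and agree on an interval, so they agree identically. By Fact 1, $A(p_t)^{-1}$ has only real poles.

However, $A(p_t)=A\big((1-tm_C)I+tC\big)$, and $C$ has an eigenvalue $\mathrm i\theta$ with $\theta\neq0$ real. So $A(p_t)$ is singular at the nonreal point $t=1/(m_C-\mathrm i\theta)$, a contradiction.

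For the on-policy statement, also require $C\mathbf 1=0$. Since $\mathbf 1^TA$ is now a multiple of $\mathbf 1^T$, the matrix $AC$ has zero row and column sums. So $X$ preserves both marginals, as does $Y_s$. The same argument applies with $\dim\mathcal X=\binom{d-1}2+d=d(d-1)/2+1$.

***Second Part.*** Let $U$ range over $\{U\in\mathbb R^{d\times(d+1)}:UU^T=I\}$, a manifold of dimension $d(d+1)/2$. Set

$$G(U;\zeta)=-\phi(s)^TU\begin{pmatrix}\phi(s)-\gamma\phi(s')\\-r\end{pmatrix}.$$

Then $g_p(U)=-\langle U,M\rangle$ with $M=[A,\,-b]$. As $M$ has rank $d$, it has a polar decomposition $M=SU_*$ with $S\succ0$ and $U_*U_*^T=I$. Expanding gives

$$g_p(U)-g_p(U_*)=\tfrac12\operatorname{tr}\big((U-U_*)^TS(U-U_*)\big).$$

Thus $U_*$ is the unique minimizer and is nondegenerate. Its kernel equals that of $M$, which is spanned by $(A^{-1}b,1)$. ∎

### B.2 Hiding a Rotation from the Loss

To prove Theorem 2, we add small rotations to a reversible chain, one at a time, along a random path of coordinates. Each rotation is invisible to the loss at the minimizer from two steps earlier, in the spirit of zero-chain constructions [20]. Convexity then halves the relevant excess loss at every step, while the value function keeps changing.

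Set

$$\sigma=\sqrt{1-\gamma^2},\quad\delta=\frac1{20H^{3/2}},\quad B=\log\frac8{\delta^2},\quad\eta=\frac1{16B},\quad\ell=\frac{\gamma\eta}\sigma,\quad T=\Big\lfloor\frac\ell{20}\Big\rfloor .$$

Since $1/H\le\sigma^2\le2/H$, suitable $c$ and $H_0$ give

$$\ell\le\sqrt H,\qquad BT\le\sqrt H/320,\qquad T\ge2,\qquad 2^{1-T}\le e^{-c\sqrt H/\log H}.\tag{5}$$

Let $p_0\in\mathcal P$ be the law with $s'=\gamma s+\sigma\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of $s$. Write $\mathbb E_0$ for its expectation. For distinct coordinates $a,a'$, define

$$x_{aa'}=s_a\xi_{a'}-s_{a'}\xi_a=(s_as'_{a'}-s_{a'}s'_a)/\sigma,$$

and let $\bar x_{aa'}$ be $x_{aa'}$ clipped to $[-B,B]$. The variable $x_{aa'}$ has characteristic function $1/(1+t^2)$, hence density $e^{-|x|}/2$. It follows that

$$\mathbb E_0(x_{aa'}-\bar x_{aa'})^2=2e^{-B}=\delta^2/4.\tag{6}$$

For disjoint coordinate sets $I,I'$, let $\mathcal Z(I,I')$ be the set of odd measurable functions of the vector $(x_\alpha)_{\alpha\in I\times I'}$ that are bounded by $2B$. This vector changes sign under $\xi\mapsto-\xi$ and under the swap of $s$ and $s'$. Both maps preserve $p_0$, so

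$$\mathbb E_0[z\mid s]=\mathbb E_0[z\mid s']=0\qquad\text{for all }z\in\mathcal Z(I,I').\tag{7}$$

**Lemma 1.** *Let $N=|I||I'|\ge4$, and let $f(\zeta)\in\mathbb R^k$ be $p_0$-integrable. There are $z_\alpha\in\mathcal Z(I,I')$, for $\alpha\in I\times I'$, such that $\mathbb E_0[z_\alpha f]=0$ and*
$$\sum_\alpha\mathbb E_0(z_\alpha-\bar x_\alpha)^2\le300B^2k\log^2N .$$

The proof exchanges the roles of indices and samples, as in the study of widths and rigidity [21]. It also uses a version of the leverage-score reweighting of [22].

*Proof.* Let $D_\alpha$ be the minimum of $\mathbb E_0(z-\bar x_\alpha)^2$ over $z\in\mathcal Z(I,I')$ with $\mathbb E_0[zf]=0$. The choice $z=0$ is feasible, and $\mathcal Z(I,I')$ is convex and weak-* compact. Fix $\theta>0$. By Fact 4, there are multipliers $m_\alpha\in\mathbb R^k$ such that every family $y=(y_\alpha)$ in $\mathcal Z(I,I')$ satisfies

$$\sum_\alpha D_\alpha\le\theta+\mathbb E_0\|y-\bar x\|^2+\mathbb E_0\Big\langle\sum_\alpha y_\alpha m_\alpha,\ f\Big\rangle.\tag{8}$$

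We construct $y$ close to $\bar x$ with $\sum_\alpha y_\alpha m_\alpha$ uniformly small.

Put $\lambda=(2e\log N)^{-2}$ and fix $\tau>0$. The function

$$\log\det\Big(\tau I+\sum_\alpha e^{t_\alpha}m_\alpha m_\alpha^T\Big)-\lambda\sum_\alpha t_\alpha$$

is coercive on $(-\infty,0]^N$, so it has a minimizer $t$. Let $c_\alpha=e^{t_\alpha/2}$, let $E$ be the matrix with rows $c_\alpha m_\alpha^T$, and set

$$\Pi=E(\tau I+E^TE)^{-1}E^T.$$

The partial derivative in $t_\alpha$ is $\Pi_{\alpha\alpha}-\lambda$. Hence $\Pi_{\alpha\alpha}\le\lambda$, with equality whenever $c_\alpha<1$. Since $\operatorname{tr}\Pi\le k$, at most $k/\lambda$ indices have $c_\alpha<1$. We also have $\Pi^2\preceq\Pi$ and $\|E^T(I-\Pi)\|\le\sqrt\tau$.

The law of $\bar x$ is unchanged if each $\bar x_{aa'}$ is multiplied by $\chi_a\chi_{a'}$, for independent uniform signs $\chi$. After this randomization, and given $\bar x$, the entry $(\Pi\bar x)_\alpha$ is a degree-two polynomial in the signs with second moment at most $B^2\Pi_{\alpha\alpha}$. Therefore $\mathbb E_0\|\Pi\bar x\|^2\le B^2k$.

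Fact 5 with $q=2\log N$ and Markov's inequality give $\Pr(|(\Pi\bar x)_\alpha|>B)\le N^{-2}$. So the event $\mathcal G=\{\|\Pi\bar x\|_\infty\le B\}$ fails with probability at most $1/N$.

Take $y_\alpha=c_\alpha(\bar x-\Pi\bar x)_\alpha\mathbf 1_{\mathcal G}$. This function is odd and bounded by $2B$. Separating the indices with $c_\alpha<1$, the remaining indices, and the failure of $\mathcal G$, we obtain

$$\mathbb E_0\|y-\bar x\|^2\le9B^2k/\lambda+B^2k+B^2\le300B^2k\log^2N.$$

Finally, $\|\sum_\alpha y_\alpha m_\alpha\|\le\|E^T(I-\Pi)\bar x\|\le B\sqrt{\tau N}$. Substitute into (8), let $\tau\to0$, and then let $\theta\to0$. ∎

### B.3 Geometric Decay of the Excess Loss

Let $I_0=\{1\}$, and let $I_1,\dots,I_T$ be further disjoint coordinate blocks of size $\lfloor(d-1)/T\rfloor$. Condition (3) gives $d\ge12H^2$, so this size is at least $\max\{2,d/(4T)\}$.

Given $z_j\in\mathcal Z(I_{j-1},I_j)$, define

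$$\rho_{-1}=\rho_0=1,\qquad\rho_j=\rho_{j-1}+\eta z_j\rho_{j-2},\qquad p_j=\rho_jp_0,\qquad X_j=p_j-p_{j-1}.\tag{9}$$

Since $|\eta z_j|\le1/8$, induction gives $\rho_j\ge\frac34\rho_{j-1}>0$. The function $\rho_{j-2}$ depends only on the blocks up to $I_{j-2}$. Under $p_0$ it is therefore independent of $z_j$, both given $s$ and given $s'$. By (7), both marginals of $X_j$ vanish. Consequently,

$$p_{j-1}+tX_j\in\mathcal P\quad(|t|\le2),\qquad p_{j-2}+tX_j\in\mathcal P\quad(|t|\le4,\ j\ge2).\tag{10}$$

**Lemma 2.** *Under A2 and (3), there are coordinates $a_j\in I_j$, signs $\chi_j$, functions $z_j$, and a point $w$ such that*
$$\sum_{j=1}^T\|z_j-\chi_jx_{a_{j-1}a_j}\|_{L^2(p_0)}\le T\delta,\tag{11}$$
$$\max\{R_{p_{T-1}}(w),R_{p_T}(w)\}\le2^{1-T}\Delta,\qquad\mathbb E_{p_{T-1}}F(w;\zeta)=\mathbb E_{p_T}F(w;\zeta).\tag{12}$$

*Proof.* **Construction.** Set $a_0=1$, and draw $a_j\in I_j$ independently and uniformly. Once $p_j$ is defined, let $w_j$ minimize $g_{p_j}$.

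Take $z_1=\chi_1\bar x_{a_0a_1}$. For $j\ge2$, apply Lemma 1 to $I_{j-1},I_j$ and

$$f=\rho_{j-2}\cdot\big(\nabla G(w_{j-2};\zeta),\,F(w_{j-2};\zeta)\big),$$

and take $z_j=\chi_jz_{a_{j-1}a_j}$. For either sign,

$$\mathbb E_{X_j}\nabla G(w_{j-2})=0,\qquad\mathbb E_{X_j}F(w_{j-2})=0.\tag{13}$$

For each $j\ge1$, choose the sign $\chi_j$ that makes $E_j:=R_{p_{j-1}+2X_j}(w_{j-1})$ smaller.

**Proof of (11).** The family supplied by Lemma 1 at step $j$ depends only on $a_1,\dots,a_{j-2}$. The index $(a_{j-1},a_j)$ is uniform and independent of these. We have $N\ge d^2/(16T^2)$ and $\log N\le2\log d$. By (3) and (5), the expected squared distance from $z_j$ to $\chi_j\bar x_{a_{j-1}a_j}$ is at most

$$\frac{19200\,B^2T^2k\log^2d}{d^2}\le\frac1{1600H^3}=\frac{\delta^2}4 .$$

Together with (6), this shows that the left side of (11) has expectation at most $T\delta$. Fix a realization for which (11) holds.

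**Proof of (12).** For $j\ge2$, convexity of the loss, (10) and (13) imply

$$R_{p_{j-2}+tX_j}(w_{j-2})=0\qquad(|t|\le4).\tag{14}$$

As a function of $w$, the average of $R_{p_{j-1}+2X_j}(w)$ and $R_{p_{j-1}-2X_j}(w)$ equals $g_{p_{j-1}}(w)$ minus a constant. It is thus minimized at $w_{j-1}$. By the choice of sign,

$$E_j\le\tfrac12R_{p_{j-1}+2X_j}(w)+\tfrac12R_{p_{j-1}-2X_j}(w)\qquad\text{for every }w.\tag{15}$$

Taking $w=0$ gives $E_1\le\Delta$.

The map $p\mapsto R_p(w)$ is convex, being a supremum of linear maps. For $j\ge2$ and $|t|\le2$, we have

$$p_{j-1}+tX_j=\tfrac12(p_{j-2}+2X_{j-1})+\tfrac12(p_{j-2}+2tX_j).$$

With (14), this yields

$$R_{p_{j-1}+tX_j}(w_{j-2})\le\tfrac12E_{j-1}.\tag{16}$$

Combining (15) and (16) gives $E_j\le E_{j-1}/2$, so $E_j\le2^{1-j}\Delta$. Now take $w=w_{T-2}$. The first part of (12) is (16) with $j=T$ and $t\in\{0,1\}$. The second part is (13). ∎

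### B.4 Separation of the Value Functions

**Lemma 3.** *Suppose that (11) holds. Let $p$ be the one of $p_{T-1},p_T$ with even index and $p'$ the other. Then both are nearly realizable, and statements (iii) and (iv) of Theorem 2 hold.*

*Proof.* Fix $j\in\{T-1,T\}$. The conditional independence used for (10), together with (7), gives $\mathbb E_0[\xi z_i\rho_{i-2}\mid s]=\mathbb E_0[\xi z_i\mid s]$. Hence

$$\mathbb E_{p_j}[s'\mid s]=\gamma s+\sigma\eta\sum_{i=1}^j\mathbb E_0[\xi z_i\mid s].\tag{17}$$

Define orthonormal vectors $u_i=(-1)^i\chi_1\cdots\chi_i\,e_{a_i}$, so that $u_0=e_1$. Then

$$\mathbb E_0[\xi\,\chi_ix_{a_{i-1}a_i}\mid s]=\langle s,u_i\rangle u_{i-1}-\langle s,u_{i-1}\rangle u_i.\tag{18}$$

Let $v=(v_0,\dots,v_j)$ solve

$$v_i+\ell(v_{i+1}-v_{i-1})=\mathbf 1\{i=0\},\qquad v_{-1}=v_{j+1}=0.\tag{19}$$

The matrix of (19) is the identity plus a skew-symmetric matrix. So the solution is unique and $\|v\|^2=v_0$. Put $V^\circ(s)=\sigma^{-2}\sum_iv_i\langle u_i,s\rangle$.

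**Near realizability.** By (17)–(19),

$$r+\gamma PV^\circ-V^\circ=\ell\sum_{i=1}^j\mathbb E_0\Big[\Big\langle\sum_lv_lu_l,\ \xi\Big\rangle\big(z_i-\chi_ix_{a_{i-1}a_i}\big)\,\Big|\,s\Big].$$

By conditional Cauchy–Schwarz and (11), this residual has norm at most $\ell T\delta\|v\|$. Using (4), $\|v\|=\sigma^2\|V^\circ\|$ and $H\sigma^2\le2$, we get

$$\|V_{p_j}-V^\circ\|\le2\ell T\delta\|V^\circ\|\le\nu\|V^\circ\|,\qquad\nu:=\frac1{200\sqrt H}.\tag{20}$$

Thus $p_j$ is nearly realizable.

**Statement (iii).** For $1\le i\le j$, equation (19) reads $v_{i-1}=v_{i+1}+v_i/\ell$. All entries therefore have the sign of $v_j$, and $v_0+\ell v_1=1$ makes them positive.

Call $i$ *major* if $i\equiv j\pmod2$, and *minor* otherwise. Let $v_{\max}$ be the largest entry. Since $T/\ell\le1/20$, the recursion shows that minor entries are at most $v_{\max}/20$ and major entries lie in $[v_j,\,v_j+v_{\max}/20]$. It follows that $v_{\max}\le20v_j/19$, so every minor entry is at most $1/19$ of every major entry.

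There are no more minor indices than major ones. Hence $V^\circ$ makes an angle of at most $\arctan(1/19)$ with the span of the major coordinates. By (20), $V_{p_j}$ is within $3.5^\circ$ of that span.

The major spans for $j=T-1$ and $j=T$ are orthogonal, so the two value functions are at least $83^\circ$ apart. Any nonzero $\widehat V$ is at least $41^\circ$ from one of them, and then has relative error at least $\sin41^\circ>1/2$. The function $\widehat V=0$ has relative error one.

**Statement (iv).** By (20), $|\sigma^2\Gamma(p_j)-v_0|\le\nu\sqrt{v_0}$. Also $\nu\le1/(200T)$.

If $j$ is even, then $v_0=v_{\max}$. So $v_0=\|v\|^2\le(T+1)v_0^2$, that is, $v_0\ge1/(T+1)$. This gives $\sigma^2\Gamma(p)\ge0.99/(T+1)\ge0.66/T$. By (5) and $\sigma^2\le2/H$, we get $\Gamma(p)\ge\sqrt H$.

If $j$ is odd, then $v_0\le v_1/19\le1/(19\ell)\le1/(380T)$. So $\sigma^2|\Gamma(p')|\le1/(380T)+1/(200T)<0.66/(50T)$. ∎

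### B.5 Proofs of Theorem 2 and Corollary 1

Statements (i) and (ii) of Theorem 2 follow from (12) and (5). Lemma 3 gives near realizability and statements (iii) and (iv). ∎

For the corollary, put $\theta=\exp(-c\sqrt H/\log H)$. Strong convexity gives $\Delta\le L_g^2/(2\mu)$. So the point $w$ of Theorem 2 is within $\sqrt\theta L_g/\mu$ of the minimizer for each of $p$ and $p'$.

For one of these laws, say $q$, the output at $w$ has error at least $\|V_q\|/2$. The output at the minimizer has error at most $\|V_q\|/4$. By (4),

$$L_f\sqrt\theta\,L_g/\mu\ge\|V_q\|/4\ge1/8.\qquad∎$$

### B.6 Proof of Theorem 3

We unroll a symmetric/skew splitting iteration of Concus–Golub–Widlund type [23] and give its stages decreasing weights. Keeping one value vector per stage is also the idea of fixed-horizon TD [24].

Write $A=S+N$ with $S$ symmetric and $N$ skew-symmetric. Since $\|I-A\|\le\gamma$, we have $S\succeq I/H$, and the numerical range of $A$ lies in the disk of radius $\gamma$ about $1$. On that disk, $|\mathrm{Im}|\le\sqrt H\,\mathrm{Re}$. Hence $K=S^{-1}N$ is skew-adjoint with norm at most $\sqrt H$ in the inner product defined by $S$. Since $\|b\|\le1$, the TD solution $v^*$ satisfies $\|v^*\|_S\le\|b\|_{S^{-1}}\le\sqrt H$.

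Set

$$\beta=\frac1{2\sqrt H},\qquad m=\Big\lceil4\sqrt H\log\frac{16H}\epsilon\Big\rceil,\qquad\lambda=\frac\epsilon{80mH}.$$

Let $w=(v_1,\dots,v_m)$ with $v_t\in\mathbb R^d$, and put $v_t=0$ for all other $t$. The output is $v_m$. Define

$$g_p(w)=\sum_{t=1}^m\lambda^t\Big[\tfrac12v_t^TSv_t-v_t^T\big(\beta b-\beta Nv_{t-1}+(1-\beta)Sv_{t-2}\big)\Big].$$

This expression is linear in $(A,b)$, so it is the expectation of a single-transition loss.

**Convexity.** Since $\|\beta K\|_S\le1/2$, the Hessian form in a direction $(h_t)$ is at least

$$(1-\sqrt\lambda-2\lambda)\sum_t\lambda^t\|h_t\|_S^2\ge\tfrac12\sum_t\lambda^t\|h_t\|_S^2.\tag{21}$$

Thus $g_p$ is strongly convex. Also $g_p(w)\ge\sum_t\lambda^t\big(\frac14\|v_t\|_S^2-\frac12\|v_t\|_S\big)\ge-1$ and $g_p(0)=0$, so $R_p(0)\le1$.

**The minimizer.** At the minimizer, the errors $e_t=v_t-v^*$ satisfy $e_0=e_{-1}=-v^*$ and, for $1\le t\le m$,

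$$e_t=-\beta Ke_{t-1}+(1-\beta)e_{t-2}+u_t,\qquad u_t=\lambda\beta Kv_{t+1}+\lambda^2(1-\beta)v_{t+2}.$$

Here $\|u_t\|_S\le\lambda v_{\max}$, where $v_{\max}=\max_t\|v_t\|_S$.

On an eigenspace of $\beta K$ with eigenvalue $\mathrm i\theta$, $|\theta|\le1/2$, the characteristic roots are

$$\tfrac12\Big(-\mathrm i\theta\pm\sqrt{4(1-\beta)-\theta^2}\Big).$$

They have modulus $\sqrt{1-\beta}$ and differ by more than one. So the fundamental solution at step $t$ has modulus at most $2(1-\beta)^{(t+1)/2}$. Therefore

$$\|e_t\|_S\le4(1-\beta)^{t/2}\|v^*\|_S+2m\lambda v_{\max}.$$

As $2m\lambda\le1/2$, this gives $v_{\max}\le10\|v^*\|_S$. In the Euclidean norm,

$$\|e_m\|\le H\big(4e^{-\beta m/2}+20m\lambda\big)\le\epsilon/2.$$

**Approximate minimizers.** By (21), if $R_p(w)\le\lambda^m\epsilon^2/(16H)$, then the last block of $w$ is within $\epsilon/2$ of that of the minimizer. This threshold is at least $\exp(-C\sqrt H\log^2(H/\epsilon))$ for an absolute constant $C$. ∎

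### B.7 Proof of Theorem 4

***First Part.*** We compare mixed derivatives across agents, in the spirit of [25]. Work near a point where $Dw$ has maximal rank, and restrict the losses to the local image of $w$, which is a submanifold. This does not increase $k$ and preserves A3. We may thus assume that $w$ is a submersion and, by Fact 2, that $\psi$ is smooth.

Let $A=\sum_jA_j$, let $Q\succ0$ be the Hessian of $\sum_jg_j$ at $w(M)$, and let $B_j=\partial_{M_j}\nabla_wg_j$. Perturbing $M_j$ by $Y=(Y_A,Y_b)$ moves $w$ at rate $-Q^{-1}B_jY$. In particular, the ranges of the $B_j$ span $\mathbb R^k$. Differentiating $\psi(w(M))=v(M)$ gives

$$E^TB_jY=Y_b-Y_Av,\qquad E:=-Q^{-1}(D\psi)^TA^T.\tag{22}$$

Let $U_i$ be the orthogonal complement of $\sum_{j\ne i}\operatorname{range}B_j$. These subspaces are linearly independent. Indeed, if $\sum_iu_i=0$ with $u_i\in U_i$, then each $u_i$ is orthogonal to all the ranges, so it vanishes. Hence some $i$ has $\dim U_i\le k/n$. For this $i$, put $W=D\psi(U_i)\subseteq\mathbb R^d$ and $q=\dim W$. Then $k\ge nq$.

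Take $X=(X_A,X_b)\in\ker B_i$, and let a dot denote the derivative as $M_i$ moves in the direction $X$. Then $\dot w=0$. So $v$, $D\psi$, and each $B_j$ with $j\neq i$ have zero derivative. In particular,

$$X_b=X_Av.\tag{23}$$

Differentiating (22) gives $\dot E^TB_j=0$ for $j\ne i$. So the columns of $\dot E$ lie in $U_i$.

By (22), $D\psi$ is onto, so $\Sigma=D\psi\,Q^{-1}(D\psi)^T$ is positive definite. Since $D\psi\,E=-\Sigma A^T$, the columns of $\dot\Sigma A^T+\Sigma X_A^T$ lie in $W$. Multiply on the right by $A^{-T}$ and use the symmetry of $\dot\Sigma$. This shows that

$$\text{the bilinear form }\Sigma X_A^TA^{-T}\text{ is symmetric on }W^\perp.\tag{24}$$

Conditions (23) and (24) are $d+\binom{d-q}2$ independent linear constraints on $X$. They hold on $\ker B_i$, whose codimension is at most $k$. Therefore

$$k\ge\max\Big\{nq,\ d+\binom{d-q}2\Big\}.$$

If $q\ge d/2$, then $k\ge nd/2$. Otherwise $k\ge(d-q)^2/2\ge d^2/8$.

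Now suppose that $n\ge d(d+1)/2$. If $q\ge1$, the first term is at least $d(d+1)/2$. If $q=0$, the second term equals $d(d+1)/2$.

***Second Part.*** The Procrustes loss of Section B.1 is linear in $(A,b)$. So $g_i(U)=-\langle U,[A_i,-b_i]\rangle$ attains size $d(d+1)/2$.

For size $nd$, take $w=(v,u_1,\dots,u_{n-1})$, set $u_n=-\sum_{i<n}u_i$, and let

$$g_i=\|A_iv-b_i-u_i\|^2 .$$

Since $\sum_iA_i$ is invertible, $\sum_ig_i$ is strongly convex. It vanishes exactly when $v=v(M)$ and each $u_i$ equals $A_iv-b_i$. ∎
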